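# A Short Duality Proof of a Confidence Bound for Simulation-Based Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the confidence region of Wang, Polydorides, and Bertsekas for the regularized solution of a linear system whose coefficients are estimated by simulation. Under their assumption of a Gaussian residual, we prove it by taking the inner product of the normal equation with one vector. The argument needs only the diagonalization of a symmetric matrix and the Cauchy–Schwarz inequality, and it loses nothing in the constants. The original statement has two covariance matrices interchanged and is false as printed. We prove the corrected statement, and we recover the printed one for every fixed pair of these matrices for which it is valid.

## 1 Introduction

We consider an $s\times s$ linear system

$$Gr=c, \tag{1}$$

with solution $r^*$, where only simulation-based estimates $\hat G$ and $\hat c$ of the coefficients are available (below, a prime marks the transpose, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces). Such a system arises when a very large least squares problem is restricted to the span of $s$ basis functions. Since $\hat G$ may be close to singular, Wang, Polydorides, and Bertsekas [WPB09] estimate $r^*$ by

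$$\hat r=\big(\hat G'\Sigma^{-1}\hat G+\beta I\big)^{-1}\big(\hat G'\Sigma^{-1}\hat c+\beta\bar r\big), \tag{2}$$

where $\Sigma$ is a symmetric positive definite matrix, $\beta>0$ is a regularization parameter, and $\bar r$ is a prior guess. Applications to inverse problems are given in [PWB09].

The main guarantee for this method is Prop. 4 of [WPB09], which is our subject (Props. 1–3 there concern sampling distributions and play no part in it). Assuming that the residual $\hat c-\hat Gr^*$ is zero mean Gaussian, it bounds $\|\hat r-r^*\|$ with prescribed probability, in terms of the singular values of $\Sigma^{-1/2}\hat G$. Its proof inserts a singular value decomposition into a formula for the error and analyzes the two resulting solution matrices. This is the customary treatment of Tikhonov regularization (see e.g., Clason [Cla20], and Behrens et al. [BIJ+26]), and it is the simplest earlier proof of the proposition that we know.

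Our approach is to test the equation satisfied by the error rather than solve it. It is closest to the familiar energy argument, used recently by Ling and Zhang [LZ26, Th. 2.1] together with an eigenvector expansion, in which the test vector is the error itself. That choice leads to a weaker constant (see Section 3.1). We use instead the solution of an auxiliary system whose right-hand side is the error. This idea is the duality device of Aubin [Aub67] and Nitsche [Nit68] from finite element analysis, and we claim only its use for the present bound. The separation of a deterministic inequality from a probabilistic step is already present in [WPB09], and is pursued for other penalized estimators by Pires and Szepesvári [PS12].

The paper makes two contributions:

- A short, self-contained proof of the corrected confidence bound, under the hypotheses of [WPB09] (Sections 2 and 3).
- An exact formula for the worst-case coverage probability, for Gaussian residuals and fixed weight and covariance matrices. It shows that the correction is necessary, and that our proof also yields the printed bound whenever that bound is valid for these matrices (Section 4).

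## 2 Regression Model and Error Equation

Let us write

$$B=\Sigma^{-1/2}\hat G,\qquad M=B'B+\beta I,$$

and denote the estimation error, the weighted residual, and the error of the prior guess by

$$e=\hat r-r^*,\qquad d=\Sigma^{-1/2}(\hat c-\hat Gr^*),\qquad u=\bar r-r^*.$$

The matrix $M$ is symmetric and positive definite. Equation (2) reads $M\hat r=B'\Sigma^{-1/2}\hat c+\beta\bar r$, and subtracting $Mr^*$ from both sides gives

$$Me=B'd+\beta u. \tag{3}$$

Let $\lambda_1,\dots,\lambda_s$ be the singular values of $B$, that is, the nonnegative square roots of the eigenvalues of $B'B$. They enter the bound through the scalars

$$\alpha=\max_{i=1,\dots,s}\frac{\lambda_i}{\lambda_i^2+\beta},\qquad \gamma=\max_{i=1,\dots,s}\frac{\beta}{\lambda_i^2+\beta}. \tag{4}$$

The matrix $\hat G$ need not be symmetric or invertible. We assume no independence, so $\hat G$, $\hat c$, $\Sigma$, and $\bar r$ may all be computed from the same samples.

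## 3 Confidence Regions

Fix $\theta\in(0,1)$, and define $q>0$ by

$$\mathbf P(\chi_s^2\le q^2)=1-\theta,$$

where $\chi_s^2$ is a chi-square variable with $s$ degrees of freedom. In the notation of [WPB09, Eq. (33)], $q=\sqrt{P^{-1}(1-\theta;s)}$. (The sentence after that equation names the opposite tail, but the equation itself requires the present definition.)

The following is Prop. 4 of [WPB09], with the covariance factor corrected as explained in Section 4.

**Proposition 1** *Assume that $\hat c-\hat Gr^*$ is Gaussian with mean zero and positive definite covariance $\hat\Sigma$. Then*

$$\mathbf P\big(\|\hat r-r^*\|\le\sigma(\Sigma,\beta)\big)\ge1-\theta,$$

*where*

$$\sigma(\Sigma,\beta)=\alpha\,\big\|\Sigma^{-1/2}\hat\Sigma^{1/2}\big\|\,q+\gamma\,\|\bar r-r^*\|. \tag{5}$$

**Proof.** Let $y$ solve $My=e$. In an orthonormal eigenbasis of $B'B$ this says $y_i=e_i/(\lambda_i^2+\beta)$, so by Eq. (4),

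$$\|By\|^2=y'B'By=\sum_i\lambda_i^2y_i^2\le\alpha^2\|e\|^2,\qquad \|\beta y\|^2=\sum_i\beta^2y_i^2\le\gamma^2\|e\|^2.$$

Take the inner product of Eq. (3) with $y$ and apply the Cauchy–Schwarz inequality:

$$\|e\|^2=y'Me=(By)'d+(\beta y)'u\le\big(\alpha\|d\|+\gamma\|u\|\big)\|e\|.$$

Thus, for every outcome of the simulation,

$$\|e\|\le\alpha\|d\|+\gamma\|u\|. \tag{6}$$

Finally, $d=\Sigma^{-1/2}\hat\Sigma^{1/2}z$, where $z=\hat\Sigma^{-1/2}(\hat c-\hat Gr^*)$ is standard Gaussian. Hence Eq. (6) gives $\|e\|\le\sigma(\Sigma,\beta)$ on the event $\|z\|\le q$, which has probability $1-\theta$. ■

The same proof covers the limiting case treated in [WPB09], where $\beta=0$ and $\hat G$ is invertible, since $M$ is then still positive definite.

### 3.1 Comparison with Earlier Arguments

Between the error equation and inequality (6), the proof in [WPB09] does the following:

(a) It factors $B=U\Lambda V'$, with two orthogonal matrices.

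(b) It substitutes the factors into $M^{-1}(B'd+\beta u)$, and rearranges the result into two matrix products.

(c) It finds the singular values, and hence the norm, of each product, and combines the two bounds.

The proof above replaces these steps by a termwise comparison of sums and one inner product. The only decomposition it uses is the diagonalization of $B'B$, the matrix that defines the $\lambda_i$ in the statement. This is just the first stage of the usual construction of the singular value decomposition. The second stage, which builds $U$ and completes it when $B$ is singular, is not needed, and neither solution matrix is formed. The earlier proof is itself short, so the gain lies in the lighter prerequisites and the removal of the matrix calculation.

The auxiliary vector $y$ is what preserves the constant $\alpha$. If $e\neq0$ and we test Eq. (3) with $e$ itself, we obtain

$$\|e\|\le\frac{t\|d\|+\beta\|u\|}{t^2+\beta},\qquad t=\frac{\|Be\|}{\|e\|}.$$

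Here $t$ may lie anywhere between the extreme singular values. For $\beta=1$ and singular values $L$ and $1/L$, maximizing over $t$ gives the coefficient $1/2$ for $\|d\|$, whereas $\alpha=L/(L^2+1)$ tends to $0$ as $L\to\infty$.

### 3.2 Non-Gaussian Residuals

The Gaussian assumption was used only to evaluate $\mathbf P(\|z\|\le q)$. Without it, the proof still gives

$$\mathbf P\big(\|\hat r-r^*\|\le\sigma(\Sigma,\beta)\big)\ge\mathbf P(\|z\|\le q). \tag{7}$$

Suppose that $(\hat G,\hat c)$ is the average of $T$ independent, identically distributed, unbiased samples $(G_t,c_t)$, and that $c_t-G_tr^*$ has a finite positive definite covariance. Then $z$ has mean zero and identity covariance. By the central limit theorem, the right-hand side of Eq. (7) tends to $1-\theta$ as $T\to\infty$. Also $E\|z\|^2=s$, so by Markov's inequality the conclusion of Prop. 1 holds for every $T$ if $q$ is replaced by $\sqrt{s/\theta}$.

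## 4 The Covariance Factor

The radius printed in [WPB09, Eq. (34)] contains $\|\Sigma^{1/2}\hat\Sigma^{-1/2}\|$ where Eq. (5) has $\|\Sigma^{-1/2}\hat\Sigma^{1/2}\|$. The difference comes from a slip in a substitution. In our notation, Eq. (32) of that paper is $z=\hat\Sigma^{-1/2}\Sigma^{1/2}d$. This gives $d=\Sigma^{-1/2}\hat\Sigma^{1/2}z$, but the proof there substitutes $\Sigma^{1/2}\hat\Sigma^{-1/2}z$. With the slip repaired, that proof yields exactly Eq. (5).

To settle which factors are admissible, consider for $k\ge0$ the radius

$$\sigma_k=\alpha kq+\gamma\|\bar r-r^*\|.$$

**Proposition 2** *Fix $\beta>0$, $k\ge0$, and deterministic symmetric positive definite matrices $\Sigma$ and $\hat\Sigma$. Over all problems in which $\hat c-\hat Gr^*$ is zero mean Gaussian with covariance $\hat\Sigma$, the minimum of $\mathbf P(\|\hat r-r^*\|\le\sigma_k)$ is*

$$\mathbf P\big(\|\Sigma^{-1/2}\hat\Sigma^{1/2}z\|\le kq\big), \tag{8}$$

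*where $z$ is a standard Gaussian vector in $\Re^s$.*

**Proof.** The probability (8) equals $\mathbf P(\|d\|\le kq)$, so it is a lower bound by Eq. (6). To attain it, take $G=\hat G=\Sigma^{1/2}$ and $c=r^*=\bar r=0$, and let $\hat c$ be zero mean Gaussian with covariance $\hat\Sigma$. Then $B=I$, $e=d/(1+\beta)$, and $\sigma_k=kq/(1+\beta)$. Hence $\|e\|\le\sigma_k$ if and only if $\|d\|\le kq$. ■

This has two consequences.

(a) *The correction is necessary.* Let $\hat\Sigma=I$ and $\Sigma=\epsilon I$ with $0<\epsilon<1$. The printed factor is $k=\sqrt\epsilon$, and the probability (8) becomes $\mathbf P(\|z\|\le\epsilon q)$. This is less than $1-\theta$. It tends to $0$ as $\epsilon\to0$, whichever tail is used to define $q$. With the corrected factor $k=1/\sqrt\epsilon$, the probability is exactly $1-\theta$, so Prop. 1 can hold with equality.

(b) *The valid cases of the printed bound are retained.* For fixed $\Sigma$ and $\hat\Sigma$, the printed bound holds for all problems if and only if the probability (8), with $k=\|\Sigma^{1/2}\hat\Sigma^{-1/2}\|$, is at least $1-\theta$. In that case it follows from Eq. (6). For example, if $\Sigma-\hat\Sigma$ is positive semidefinite, then

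$$\big\|\Sigma^{-1/2}\hat\Sigma^{1/2}\big\|\le1\le\big\|\Sigma^{1/2}\hat\Sigma^{-1/2}\big\|,$$

so Prop. 1 is at least as strong as the printed bound. The two coincide when $\Sigma=\hat\Sigma$.

## 5 Conclusion

We have derived the corrected confidence region of [WPB09], under the same Gaussian assumption, by testing the error equation with the solution of $My=e$. The resulting inequality (6) holds for every outcome of the simulation, so any tail bound for the residual can be combined with it. As in the original result, the radius involves $\hat\Sigma$ and $\|\bar r-r^*\|$, and these must be known or bounded before it can be evaluated.
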